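# Decentralized Personalized Federated Learning: A Short Proof of the Communication Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider decentralized personalized federated learning, in which local losses are coupled by a penalty built from the gossip matrix of the network. We give a short proof of the communication lower bound of Sadiev et al. for this problem, with their explicit constant. The minimizer of the hard quadratic is never computed. We divide the optimality conditions by its entries and add them up, which bounds the Dirichlet energy of its logarithm. The Cauchy–Schwarz inequality then shows that it decays slowly. The same argument covers every value of the penalty parameter and applies to any connected network with a Laplacian penalty.

## 1. Introduction

In federated learning, $n$ devices with local losses $f_1,\dots,f_n$ train models together. In the personalized version each device keeps a model of its own, and neighbors in the communication network pay for disagreeing:

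$$\min_{\mathbf x=[x_1,\dots,x_n]\in\mathbb R^{nd}} F(\mathbf x)=\underbrace{\frac1n\sum_{i=1}^n f_i(x_i)}_{f(\mathbf x)}+\frac\lambda2\langle \mathbf x,\mathbf W\mathbf x\rangle . \tag{1}$$

Here $f$ is $L$-smooth and $\mu$-strongly convex, $\mathbf W$ is a gossip matrix with condition number $\chi$, and $\lambda>0$ sets the degree of personalization. Put

$$\theta=\max\left\{\sqrt{\frac{\mu}{\lambda\lambda_{\max}(\mathbf W)}},\ \sqrt{\frac{\mu}{(L-\mu)\chi}}\right\}.$$

The main lower bound of Sadiev et al. [7, Theorem 3] states that, for $\chi\ge6$ and $\lambda\lambda^+_{\min}(\mathbf W)\ge\mu$, there are an instance of (1) and a starting point such that

$$\|\mathbf x^N-\mathbf x^*\|^2\ge\frac14\,(1-10\theta)^{N_{\rm comm}}\,\|\mathbf x^0-\mathbf x^*\|^2 \tag{2}$$

for every linear-span method that makes $N$ steps, $N_{\rm comm}$ of which are communications. This paper proves (2) by a simpler route.

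### 1.1. Brief literature review

**Classical decentralized minimization** Lower bounds for the consensus problem start from Nesterov's chain quadratic [6]. Arjevani and Shamir [2] gave its odd and even links to different devices. Scaman et al. [9] placed these devices at the two ends of a path, and reweighted one edge to obtain a prescribed $\chi$. This remains the standard construction (see, e.g., [10]), and we use it too. Under consensus the links reassemble into Nesterov's function, so the minimizer is a geometric sequence.

**Personalized problems** For finite $\lambda$ the minimizer varies from device to device, and controlling it is the main difficulty. Hanzely et al. [4] treated the complete graph by reducing the optimality conditions to a two-dimensional recursion. The proof in [7] adapts this method to a path. It treats the blocks of $\mathbf x^*$ as equal within each of three groups of nodes and derives a transfer matrix. It then tunes a boundary term to an eigenvector, checks two inequalities in Mathematica, and considers two regimes of $\lambda$. The journal version [8, Theorem 1] states the bound with an unspecified constant, for $\chi\ge3$, $L\ge2\mu$ and $\lambda\lambda^+_{\min}(\mathbf W)\ge\mu$.

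**Logarithmic estimates** Testing an equation against the reciprocal of a positive solution is a classical device, used in Moser's proof of the Harnack inequality [5]; see [1] for graphs. We need only its simplest form, which we prove below. Our choice of starting point borrows the idea behind the cycle lemma [3]: begin where a sequence is smallest.

### 1.2. Our contribution

**A short proof** One energy inequality replaces the recursion, the eigenvector, the computer algebra and the case distinction in $\lambda$. No result of [4, 7, 8] is used.

**A stronger statement** The proof does not need the hypothesis $\lambda\lambda^+_{\min}(\mathbf W)\ge\mu$, and it removes the factor $1/4$. Since it uses no symmetry of the graph, it also gives a bound for any given network. Table 1 compares the two results.

| | **[7, Theorem 3]** | **This paper** |
|---|---|---|
| relative squared error | $\frac14(1-10\theta)^{N_{\rm comm}}$ | $e^{-10\theta N_{\rm comm}}$ |
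| range | $\chi\ge6$, $\lambda\lambda^+_{\min}(\mathbf W)\ge\mu$ | $\chi\ge3$, $\lambda>0$ |
| control of $\mathbf x^*$ | transfer matrix, computer algebra | energy of $\log\mathbf x^*$ |

Table 1: Comparison of the lower bounds

## 2. Main results

We work in the setting of [7]. Norms are Euclidean and logarithms are natural. The coordinates of $y\in\mathbb R^d$ are $y^{(0)},\dots,y^{(d-1)}$, and $\mathbf x^*$ is the minimizer of (1).

**Assumption 1** *The function $f$ in (1) is $L$-smooth and $\mu$-strongly convex. Equivalently, each $f_i/n$ has these properties.*

**Assumption 2** *$\mathbf W=\hat W\otimes I_d$, where $\hat W$ is symmetric positive semi-definite, its kernel is spanned by $\mathbf 1$, and $\hat w_{ii'}\neq0$ exactly when $i=i'$ or $i,i'$ are adjacent in the communication graph $\mathcal G$.*

We write $\lambda_{\max}$ and $\lambda^+_{\min}$ for the largest and the smallest positive eigenvalue of $\mathbf W$, so that $\chi=\lambda_{\max}/\lambda^+_{\min}$. The Laplace matrix of a connected graph with positive edge weights satisfies Assumption 2.

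### 2.1. Lower bounds

The bounds concern the following class of algorithms.

**Assumption 3** *The iterates satisfy $x_i^k\in\mathcal M_{i,k}$, where $\mathcal M_{i,0}=\operatorname{span}(x_i^0)$ and*

$$\mathcal M_{i,k+1}=\begin{cases}\operatorname{span}\big(\mathcal M_{i,k}\cup\{\nabla f_i(y):y\in\mathcal M_{i,k}\}\big)&\text{after a local step},\\[2pt] \operatorname{span}\big(\mathcal M_{i,k}\cup\bigcup_{i'\text{ adjacent to }i}\mathcal M_{i',k}\big)&\text{after a communication}.\end{cases}$$

**Theorem 1** *Let $L>\mu>0$, $\lambda>0$, $\lambda_{\max}>0$, $\chi\ge3$ and an integer $N\ge0$ be given. There exist a graph and a matrix $\mathbf W$ satisfying Assumption 2 with exactly these values of $\lambda_{\max}$ and $\chi$, functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ satisfying Assumption 1, and a point $\mathbf x^0\ne\mathbf x^*$ with the following property. If an algorithm satisfying Assumption 3 produces $\mathbf x^k$ using $N_{\rm comm}\le N$ communications and any number of local steps, then*

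$$\|\mathbf x^k-\mathbf x^*\|^2\ge e^{-10\theta N_{\rm comm}}\,\|\mathbf x^0-\mathbf x^*\|^2 .$$

**Remark 2** Since $e^{-10\theta}\ge\max\{1-10\theta,0\}$, Theorem 1 implies (2). (Inequality (2) needs $L>\mu$ to be defined, and a negative base in it has to be read as zero.) One may also read [7] as imposing the constants $L,\mu$ on $f_i$ rather than on $f_i/n$. That version follows by multiplying (1) by $n$ and applying the theorem with $n\lambda$ in place of $\lambda$. This cannot increase $\theta$, and our network depends only on $\chi$ and $\lambda_{\max}$.

Taking $N\ge\frac1{10\theta}\log\frac1\varepsilon$ gives the complexity form of the bound.

**Corollary 3** *For parameters as in Theorem 1 and $\varepsilon\in(0,1)$, there is an instance of (1) on which every algorithm satisfying Assumption 3 needs at least*

$$\frac1{10}\min\left\{\sqrt{\frac{\lambda\lambda_{\max}}{\mu}},\ \sqrt{\frac{(L-\mu)\chi}{\mu}}\right\}\log\frac1\varepsilon$$

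*communications to reach $\|\mathbf x^k-\mathbf x^*\|^2\le\varepsilon\|\mathbf x^0-\mathbf x^*\|^2$.*

For $L\ge2\mu$ this agrees, up to a logarithmic factor, with the upper bound of [7, Theorem 5]. That upper bound and the classical lower bound on local gradient calls [6] are separate results, which we do not revisit.

### 2.2. Lower bounds on a given network

Theorem 1 is obtained by applying the next statement to a path.

**Theorem 4** *Let $L>\mu>0$ and $\lambda>0$. Let $\hat W$ be the Laplace matrix of a connected graph $\mathcal G$ on $n$ nodes with positive edge weights. Let $\mathcal V_0,\mathcal V_1$ be sets of $m\ge1$ nodes each, at distance $\Delta\ge1$ from one another (counted in edges), and put*

$$\beta=\sqrt{\frac{2n}{m}\left(\frac{\mu}{\lambda\lambda^+_{\min}}+\frac{\mu}{L-\mu}\right)} .$$

*For every $\gamma>2\beta/\Delta$ and every integer $N\ge0$, there exist functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ satisfying Assumption 1 and a point $\mathbf x^0\neq\mathbf x^*$ such that*

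$$\|\mathbf x^k-\mathbf x^*\|^2\ge e^{-\gamma N_{\rm comm}}\,\|\mathbf x^0-\mathbf x^*\|^2$$

*for every iterate $\mathbf x^k$ obtained under Assumption 3 with $N_{\rm comm}\le N$ communications.*

**Remark 5** The centralized penalty of [4] corresponds to $\hat W=I-\frac1n\mathbf 1\mathbf 1^\top$, for which $\chi=1$. For any $n\ge2$ we may take $m=\lfloor n/2\rfloor\ge n/3$ and $\Delta=1$. Then $2\beta/\Delta\le\sqrt{48}\,\theta$, so Theorem 4 applies with $\gamma=7\theta$.

## Appendix A. Proof of Theorem 4

Set $\mathcal V_j=\mathcal V_0$ for even $j$ and $\mathcal V_j=\mathcal V_1$ for odd $j$. The dimension $d\ge2$ will be chosen at the end. We give the $j$-th link of Nesterov's chain to the nodes of $\mathcal V_j$:

$$\frac1n f_i(y)=\frac\mu2\|y\|^2+\frac{L-\mu}{4}\sum_{1\le j<d:\ i\in\mathcal V_j}\big(y^{(j-1)}-y^{(j)}\big)^2-\begin{cases}y^{(0)},& i\in\mathcal V_0,\\ 0,& i\notin\mathcal V_0.\end{cases}$$

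The links held by one node involve disjoint pairs of coordinates. Hence every eigenvalue of the Hessian of $f_i/n$ is $\mu$ or $L$, and Assumption 1 holds.

Call a pair $v=(i,j)$ a *site*, and write $x_v=x_i^{(j)}$. The sites form a connected graph with two kinds of edges:

- a *network edge* of weight $-\lambda\hat w_{ii'}>0$ joins $(i,j)$ and $(i',j)$ when $i,i'$ are adjacent in $\mathcal G$;
- a *local edge* of weight $(L-\mu)/2$ joins $(i,j-1)$ and $(i,j)$ when $i\in\mathcal V_j$.

Denote these weights by $c_{uv}$, with $c_{uv}=0$ for non-adjacent sites. Let $\mathbf b$ be the indicator vector of $\mathcal V_0\times\{0\}$. Then

$$F(\mathbf x)=\frac\mu2\|\mathbf x\|^2+\frac12Q(\mathbf x)-\langle\mathbf b,\mathbf x\rangle,\qquad Q(\mathbf x)=\sum_{\{u,v\}}c_{uv}(x_u-x_v)^2,$$

and the optimality conditions are

$$\mu x_v^*+\sum_u c_{uv}(x_v^*-x_u^*)=b_v\qquad\text{for every site }v. \tag{3}$$

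The first lemma shows that $\mathbf x^*$ decays slowly.

**Lemma 6** *Let $C=L+\lambda\lambda_{\max}$. Then $x^*_{(i,d-1)}\ge e^{-\beta d}/C$ for some node $i$.*

**Proof** At a site $v$ where $\mathbf x^*$ is smallest, (3) gives $\mu x_v^*\ge b_v\ge0$, so $\mathbf x^*\ge0$. If an entry vanished, (3) would force its neighbors to vanish. By connectivity $\mathbf x^*$ would be zero, contradicting $\mathbf b\ne0$. So we may define $z_v=\log x_v^*$.

Divide (3) by $x_v^*$ and sum over all $nd$ sites. Since $e^t+e^{-t}-2\ge t^2$, we obtain

$$Q(\mathbf z)\le\sum_{\{u,v\}}c_{uv}\left(\frac{x_u^*}{x_v^*}+\frac{x_v^*}{x_u^*}-2\right)=\mu nd-\sum_v\frac{b_v}{x_v^*}\le\mu nd. \tag{4}$$

Let $z^{(j)}=(z_{(i,j)})_{i=1}^n$, and let $p_j$ and $q_j$ be its averages over $\mathcal V_j$ and $\mathcal V_{j+1}$, respectively. The difference $p_j-q_j$ is the inner product of $z^{(j)}$ with a vector that is orthogonal to $\mathbf 1$ and has squared norm $2/m$. The difference $q_{j-1}-p_j$ is an average of differences across $m$ local edges. Therefore

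$$\begin{aligned}\lambda\lambda^+_{\min}\,(p_j-q_j)^2&\le\frac2m\cdot\lambda\langle z^{(j)},\hat Wz^{(j)}\rangle,\\ (L-\mu)(q_{j-1}-p_j)^2&\le\frac2m\cdot\frac{L-\mu}2\sum_{i\in\mathcal V_j}\big(z_{(i,j-1)}-z_{(i,j)}\big)^2 .\end{aligned}$$

Summed over $j$, the right-hand sides add up to $\frac2mQ(\mathbf z)$. Now write

$$p_0-p_{d-1}=\sum_{j=1}^{d-1}\big[(p_{j-1}-q_{j-1})+(q_{j-1}-p_j)\big].$$

The Cauchy–Schwarz inequality and (4) give

$$(p_0-p_{d-1})^2\le d\left(\frac1{\lambda\lambda^+_{\min}}+\frac1{L-\mu}\right)\frac2m\,Q(\mathbf z)\le\beta^2d^2 .$$

Finally, for $v\in\mathcal V_0\times\{0\}$, equation (3) yields $1\le(\mu+\sum_uc_{uv})x_v^*\le Cx_v^*$. Thus $p_0\ge-\log C$, and so $p_{d-1}\ge-\log C-\beta d$. Some entry of $z^{(d-1)}$ is at least this average. ■

The second lemma is the usual bound on the spread of information [2, 9], recorded site by site. Define the *arrival time*

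$$\tau(i,j)=j\Delta+\min\{\operatorname{dist}(i,\mathcal V_j),\Delta\}.$$

**Lemma 7** *Let $s\ge0$. If $\mathbf x^0$ is supported on the sites with $\tau\le s$, then every iterate obtained with $N_{\rm comm}$ communications is supported on the sites with $\tau\le s+N_{\rm comm}$.*

**Proof** For $t\ge0$, let $E_{i,t}\subset\mathbb R^d$ consist of the vectors supported on $\{j:\tau(i,j)\le t\}$. The two ends $(i,j-1)$ and $(i,j)$ of a local edge have the same arrival time $j\Delta$, and $\tau=0$ on the support of $\mathbf b$. Hence $\nabla f_i$ maps $E_{i,t}$ into itself. Along a network edge $\tau$ changes by at most one, so $E_{i',t}\subset E_{i,t+1}$ whenever $i'$ is equal or adjacent to $i$. By induction on the steps, the memory of node $i$ lies in $E_{i,s+N_{\rm comm}}$. ■

It remains to choose $d$ and $\mathbf x^0$. Put $T=(d-1)\Delta$ and

$$R(t)=\sum_{v:\ \tau(v)>t}(x_v^*)^2,\qquad t=0,1,\dots,T-1 .$$

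Every site $(i,d-1)$ has $\tau\ge T$, so Lemma 6 gives $R(t)\ge e^{-2\beta d}/C^2>0$ for all these $t$. In particular,

$$e^{\gamma t}R(t)\ge C^{-2}\,e^{(\gamma\Delta-2\beta)d-\gamma(\Delta+N)}\qquad\text{if } t\ge T-N. \tag{5}$$

On the other hand, $\nabla^2F\succeq\mu I$ gives $R(0)\le\|\mathbf x^*\|^2\le\|\mathbf b\|^2/\mu^2=m/\mu^2$. Since $\gamma\Delta>2\beta$, we can fix $d$ so large that $T>N$ and the right-hand side of (5) exceeds $m/\mu^2$.

Let $s$ minimize $e^{\gamma t}R(t)$ over $t\in\{0,\dots,T-1\}$. The minimum is at most $R(0)$, so (5) forces $s+N<T$. Let $\mathbf x^0$ agree with $\mathbf x^*$ on the sites with $\tau\le s$ and vanish elsewhere. Then $\|\mathbf x^0-\mathbf x^*\|^2=R(s)>0$. For $N_{\rm comm}\le N$, Lemma 7 and the minimality of $s$ give

$$\|\mathbf x^k-\mathbf x^*\|^2\ge R(s+N_{\rm comm})\ge e^{-\gamma N_{\rm comm}}R(s)=e^{-\gamma N_{\rm comm}}\|\mathbf x^0-\mathbf x^*\|^2 .\qquad ■$$

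## Appendix B. Proof of Theorem 1

We use the weighted path of [9]. The Laplace matrix of the unweighted path on $n$ nodes has eigenvalues $4\sin^2\frac{\pi r}{2n}$ for $0\le r<n$. Its condition number is therefore $\chi_n=\cot^2\frac\pi{2n}$. Since $\chi_3=3$, we can choose $n\ge3$ with

$$\chi_n\le\chi<\chi_{n+1}<\frac{4(n+1)^2}{\pi^2}.$$

As the weight of the first edge decreases from $1$ to $0$, the second smallest eigenvalue tends to $0$, while the largest stays at least $2$. By continuity, some positive weight gives condition number exactly $\chi$. Scaling all weights then gives the prescribed $\lambda_{\max}$.

Let $\mathcal V_0$ and $\mathcal V_1$ be the first and the last $m$ nodes, so that $\Delta=n+1-2m$. Both $\mu/(\lambda\lambda^+_{\min})$ and $\mu/(L-\mu)$ are at most $\chi\theta^2$, whence

$$\left(\frac{2\beta}{\Delta}\right)^2\le\frac{16\,n\chi}{m\Delta^2}\,\theta^2 .$$

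It suffices to choose $m$ so that the coefficient of $\theta^2$ is below $100$.

If $n=3$, take $m=1$. Then $\chi<\chi_4=3+2\sqrt2<6$, and the coefficient is $12\chi<72$.

If $n\ge4$, take $m=\lfloor(n+1)/5\rfloor$, so that $\alpha=m/(n+1)$ lies in $[\frac19,\frac15]$. On this interval $\alpha(1-2\alpha)^2$ first increases and then decreases, and its endpoint values $\frac{49}{729}$ and $\frac9{125}$ both exceed $\frac1{15}$. Hence $m\Delta^2\ge(n+1)^3/15$, and the coefficient is less than $16\cdot15\cdot4/\pi^2<98$.

In both cases $2\beta/\Delta<10\theta$, and Theorem 4 with $\gamma=10\theta$ completes the proof. ■
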